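\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cG}{\mathcal G}
\newcommand{\tV}{\widetilde V}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{For $U$-statistics of degree two, the optional observations formula has critical moment exponent $(1+\sqrt3)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mattner found an asymptotic formula for the inflation of the level of a test when up to $k=o(n)$ optional observations may be added to $n$ planned ones. He assumed more than two moments for the quadratic part of the test statistic. We determine how many are needed. For one-sided tests based on a $U$-statistic of degree two, with a non-lattice linear part of finite variance, $p$ moments of the kernel guarantee the formula if and only if $p\ge(1+\sqrt3)/2$. For $4/3\le p<(1+\sqrt3)/2$ and $k=\lceil n^\kappa\rceil$, the formula can fail by an unbounded factor if $2p-2/p-1<\kappa<3-2p$. It holds for every other $\kappa\in[0,1[$, except possibly at the left endpoint of this interval.

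If random remainders as in Mattner's theorem are admitted, the critical exponent is $3/2$. This is also the critical exponent for the local limit theorem for these $U$-statistics.
\end{abstract}

\section{Main results and examples}

\subsection{Introduction and main results}

Let $X_1,X_2,\ldots$ be independent with common law $P$, and let $\psi_m$ be a non-randomized test based on $X_1,\ldots,X_m$. We think of $P$ as a law from the hypothesis at which the tests use up their level $\alpha\in{]0,1[}$, in the sense that
\begin{equation}\label{level}
 \P(\psi_m=1)=\alpha+o(1/\sqrt m)\qquad(m\to\infty).
\end{equation}
An experimenter who inspects $\psi_n,\ldots,\psi_{n+k}$ and reports any rejection among them has the error probability and the relative excess
\[
 \alpha_{n,k}:=\P\Big(\max_{n\le m\le n+k}\psi_m=1\Big),\qquad
 \rho_{n,k}:=\frac{\alpha_{n,k}}\alpha-1 .
\]
Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $z:=\Phi^{-1}(1-\alpha)$. For test statistics having a second order stochastic expansion with linear part $S_m:=\sum_{i\le m}f_0(X_i)$, Mattner \cite[Theorem 1.1]{M} proved that
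\begin{equation}\label{formula}
 \rho_{n,k}=\frac{\phi(z)}{\alpha\sqrt n}\sum_{j=1}^k\frac1j\,\E(S_j)_+
 +o\Big(\sqrt{\frac kn}\,\Big)\qquad\Big(\frac kn\to0\Big).
\end{equation}
The main term has the order $\sqrt{k/n}$ and depends on the linear part only. Yet the theorem requires $2+\delta$ moments of the kernel $f_2$ of the quadratic part, besides three moments of $f_0$. How heavy may the tails of $f_2$ be before they affect $\rho_{n,k}$?

Our assumptions are
\begin{gather}
 \E f_0(X_1)=0,\quad \E f_0(X_1)^2=1,\quad
 |\E\e^{\ii tf_0(X_1)}|<1\ \text{ for }t\ne0,\label{A0}\\
 f_2\text{ is symmetric},\quad \E\big(f_2(X_1,X_2)\,|\,X_1\big)=0,\quad
 \E|f_2(X_1,X_2)|^p<\infty.\label{A2}
\end{gather}
For $m\ge2$ put
\[
 U_m:=\sum_{1\le i<j\le m}f_2(X_i,X_j),\qquad V_m:=S_m+\frac{U_m}{m-1}.
\]
The $U$-statistic whose kernel has the Hoeffding decomposition $\mu+f_0(x)+f_0(y)+f_2(x,y)$ equals $\mu+2V_m/m$. So the one-sided tests based on it are
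\begin{equation}\label{Utest}
 \psi_m=\1(V_m>b_m)\qquad\text{with constants }b_m .
\end{equation}
Let
\[
 p_*:=\frac{1+\sqrt3}2=1.366\ldots,\qquad
 \kappa_-:=2p-\frac2p-1,\qquad \kappa_+:=3-2p .
\]
Then $\kappa_-<\kappa_+$ if and only if $p<p_*$.

\begin{thm}\label{T1}
Let $\alpha\in{]0,1[}$, and consider tests \eqref{Utest} under the assumptions \eqref{level}, \eqref{A0} and \eqref{A2}.
\begin{enumerate}
\item[(a)] If $p\ge p_*$, then \eqref{formula} holds.
\item[(b)] If $4/3\le p<p_*$ and $\kappa<\kappa_-$, then \eqref{formula} holds for $k/n\to0$ subject to $k\le n^\kappa$ or $k\ge n^{\kappa_+}$.
\item[(c)] If $4/3\le p<p_*$ and $\kappa_-<\kappa<\kappa_+$, then there is an example, with $f_0(X_1)$ standard normal and $\P(\psi_m=1)=\alpha$ for all $m\ge2$, in which
\[
 \limsup_{n\to\infty}\sqrt{\frac nk}\,\rho_{n,k}=\infty
 \qquad\text{for }k=\lceil n^\kappa\rceil .
\]
\end{enumerate}
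\end{thm}

Thus the formula first breaks down at an intermediate number of optional observations. As $p$ falls below $p_*$, a window of failure opens at $k=n^{2-\sqrt3}$. At $p=4/3$ it reaches from $n^{1/6}$ to $n^{1/3}$, while the formula for bounded $k$ is still correct.

The statistics in \cite{M} may contain a second linear term and a random remainder. They are the case $c_m=\mu_0+\mu_1/\sqrt m$ of
\begin{equation}\label{T}
 T_m=c_m+\frac{S_m}{\sqrt m}+\frac1m\sum_{i=1}^mf_1(X_i)+\frac{U_m}{m^{3/2}}+R_m,
 \qquad \psi_m=\1(T_m>0),
\end{equation}
where the $c_m$ are constants, $f_1(X_1)$ is integrable with mean zero, and
\begin{equation}\label{R}
 \sup_{t\ge1}\,t\,\P\big(\sqrt m\,|R_m|>t\epsilon\big)=o(1/\sqrt m)
 \qquad\text{for every }\epsilon>0 .
\end{equation}
In \cite{M} the moment exponents of $f_0,f_1,f_2$ are $3$, $3/2$, $2+\delta$. The next theorem lowers them to $2$, $1$, $3/2$ and shows that the last one cannot be lowered further.

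\begin{thm}\label{T2}
Consider tests \eqref{T} under the assumptions \eqref{level}, \eqref{A0}, \eqref{A2} and \eqref{R}.
\begin{enumerate}
\item[(a)] If $p\ge3/2$, then \eqref{formula} holds.
\item[(b)] If $p<3/2$, then there is an example, with $\alpha=1/2$, $c_m=0$, $f_1=0$ and $f_0(X_1)$ standard normal, in which $\limsup_{n\to\infty}\sqrt n\,\rho_{n,1}=\infty$.
\end{enumerate}
\end{thm}

The two critical exponents differ because a small remainder can exploit any local accumulation of probability near the critical value. Such accumulations can occur exactly for $p<3/2$:

\begin{thm}\label{T3}
Assume \eqref{A0} and \eqref{A2}.
\begin{enumerate}
\item[(a)] If $p\ge3/2$, then for every $s>0$
\[
 \sup_{x\in\R}\big|\sqrt n\,\P(x<V_n\le x+s)-s\,\phi(x/\sqrt n)\big|\to0 .
\]
\item[(b)] If $p<3/2$, then there is an example, with $f_0(X_1)$ standard normal, in which $\limsup_{n\to\infty}\sqrt n\,\P(|V_n|<1/\log n)=\infty$.
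\end{enumerate}
\end{thm}

The positive statements are proved in Subsection~\ref{Pos} and the negative ones in Subsection~\ref{Neg}. Example~\ref{Ex} explains where $p_*$ comes from.

\subsection{Various remarks}

The exponent $4/3$ is the classical condition for the asymptotic normality of $V_n$, see \cite{KB}, and this is why Theorem~\ref{T1} starts there.

The proof in \cite{M} rests on an Edgeworth expansion with error $o(1/\sqrt n)$. For $U$-statistics, Jing and Wang \cite{JW} obtained such an expansion from $\E|f_0(X_1)|^3<\infty$ and $p=5/3$. Under these conditions their result contains Theorem~\ref{T3}(a), and it can be combined with \cite[Lemma 2.1]{M} to give \eqref{formula}. We know of no weaker conditions in the literature. By Bentkus, G\"otze and Zitikis \cite{BGZ}, even the Berry--Esseen rate $O(1/\sqrt n)$ can fail for $p<5/3$. So proofs through an Edgeworth expansion stop at $5/3$, and by Theorem~\ref{T3}(b) proofs through a local limit theorem for $V_n$ stop at $3/2$. Formula \eqref{formula} remains true beyond both.

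Schein \cite{S} bounds small ball probabilities of vector-valued $U$-statistics with bounded or square integrable kernels. In his sharpness example \cite[Section 9]{S}, a single observation of size about $n$ cancels the first order part of a covariance estimator. We take this cancellation idea from him, and Theorem~\ref{T3}(b) is a heavy-tailed scalar relative of his example. For Theorem~\ref{T1}(c) we add a second rare observation, which makes the resulting cluster of probability move with the sample size.

Several of our tools are adaptations of known ones. Lemma~\ref{Lcf} removes the interactions within a block, as in \cite{CJ}, and leads to a local limit theorem in the manner of Stone \cite{St}. Lemma~\ref{Llin} is a variant of the concentration inequalities of Stein's method, compare \cite{CS}. Lemma~\ref{Lquad} starts from G\"otze's symmetrization \cite{G}; see \cite{BG} for bounds of this kind with square integrable kernels.

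We leave open the boundary case $\kappa=\kappa_-$ for $p<p_*$, and we do not treat lattice laws or kernels of higher degree.

\subsection{Examples}

\subsubsection{A product of two means}
Let $X_i=(A_i,B_i)$, and let the hypothesis $\E A_1\,\E B_1\le0$ be tested with the kernel $A_1B_2+A_2B_1$. Suppose that $A_1$ is standardized and non-lattice and that $\E B_1=1$. Then $f_0(X_1)=A_1$ and $f_2(X_1,X_2)=A_1(B_2-1)+A_2(B_1-1)$. For critical values satisfying \eqref{level}, formula \eqref{formula} holds as soon as $\E|B_1|^{p_*}<\infty$. For bounded $k$ it suffices that $\E|B_1|^{4/3}<\infty$.

\subsubsection{A moving cluster}\label{Ex}
Let $4/3\le p<3/2$, let $N$ be a large even integer, and put
\[
 n:=N+1,\qquad \omega_N:=N^{1/p-1},\qquad \pi_N:=N^{-p}/\log N .
\]
Let an observation carry three independent components: a standard normal variable $Z$, a random sign $\tau$, and marks $\sigma\in\{0,\pm1\}$ and $\beta,\beta'\in\{0,1\}$. The events $\sigma=1$, $\sigma=-1$, $\beta=1$, $\beta'=1$ are to be disjoint, with probabilities $\pi_N,\pi_N,1/N,1/N$. We take $f_0=Z$ and, for $|\theta|\le(|z|+1)\sqrt n$, define
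\begin{equation}\label{block}
\begin{split}
 u(x,y)&:=\sigma(x)\Big(-NZ(y)+\theta\big(1-N\beta'(y)\big)
          +\tau(x)N\omega_N\big(1-N\beta(y)\big)\Big),\\
 f^{N,\theta}(x,y)&:=u(x,y)+u(y,x).
\end{split}
\end{equation}
The integral of $u$ in either variable vanishes. Since $\|1-N\beta\|_p=\|1-N\beta'\|_p\le2/\omega_N$ and $|\theta|\le N\omega_N$ for large $N$,
\begin{equation}\label{blocknorm}
 \|f^{N,\theta}\|_p=O\big(N\pi_N^{1/p}\big)=O\big((\log N)^{-1/p}\big).
\end{equation}

Informally, the kernel $f_2=f^{N,\theta}$ acts as follows. Up to a logarithm, the probability is of order $n^{1-p}$ that the sample contains one observation with $\sigma=1$, one with $\beta=1$, and no other marks. The linear part of $V_n$ then cancels, and $V_n$ lies within $O(1)$ of $\theta$, which can be made the critical value. Each further observation shifts the statistic by about $\pm\omega_N$, with a sign that is random but stays the same. So $k$ further observations change the decision with probability about
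\[
 n^{1-p}\min\{1,k\,n^{1/p-1}\}.
\]
This is larger than $\sqrt{k/n}$ exactly for $n^{\kappa_-}<k<n^{\kappa_+}$. In Subsection~\ref{Neg} we make this argument rigorous and add up a sparse sequence of such kernels.

\section{Auxiliary results and proofs}

We assume \eqref{A0} and \eqref{A2} with $4/3\le p\le3/2$, and we always take $k\le n$ and $n$ large. The notation $A\lesssim B$ means $A\le CB$. Constants $C,c>0$ may depend on $P,f_0,f_1,f_2,p,\alpha$ and on parameters declared fixed, but on nothing else. The norms $\|\cdot\|_r$ of functions refer to $P$ or $P\otimes P$. Put
\[
 w:=\frac1{n-1},\qquad \omega_n:=n^{1/p-1}\in[n^{-1/3},n^{-1/4}],\qquad
 W_m(\ell):=\sum_{i=1}^m\ell(X_i)+wU_m .
\]
We shall often condition on the observations with indices in a set $I$. This turns $W_m(\ell)$ into a constant plus a copy of
\begin{equation}\label{cond}
 W_{m-|I|}\Big(\ell+w\sum_{i\in I}f_2(X_i,\cdot)\Big).
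\end{equation}

The von Bahr--Esseen inequality \cite{vBE}, applied once or twice as in \cite[Lemma 2.2]{M}, gives for centred $v$ and any finite set $\mathcal I$ of pairs $i<j$
\begin{equation}\label{vbe}
 \Big\|\sum_{i\le m}v(X_i)\Big\|_p\le2m^{1/p}\|v\|_p,\qquad
 \Big\|\sum_{(i,j)\in\mathcal I}f_2(X_i,X_j)\Big\|_p\le4|\mathcal I|^{1/p}\|f_2\|_p .
\end{equation}
By Doob's inequality, the same bounds hold up to a constant for the maxima of the partial sums, ordered by the largest index. We write $Q(W,s):=\sup_x\P(x\le W\le x+s)$ and note that $Q(W,s')\le(1+s'/s)Q(W,s)$. Esseen's inequality says that every finite measure $\nu$ on $\R$ satisfies
\begin{equation}\label{esseen}
 \sup_x\nu([x,x+s])\lesssim s\int_{|t|\le1/s}|\hat\nu(t)|\,dt .
\end{equation}

We first treat samples in which no observation is large enough to disturb the linear part. The main Lemma~\ref{Main} then bounds the effect of a large observation.

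\subsection{Samples without a large observation}

Put $\gamma(y):=|f_0(y)|^{2/p}+\|f_2(y,\cdot)\|_p$, so that $\gamma\in L^p(P)$. For fixed $\delta\in{]0,1]}$,
\[
 \int_{\gamma>\delta n}(1+\gamma/n)\,dP\le2(\delta n)^{-p}\int_{\gamma>\delta n}\gamma^p\,dP=o(n^{-p}).
\]
Hence we may choose $\delta_n\to0$ so slowly that $\cG:=\{\gamma\le\delta_nn\}$ satisfies
\begin{equation}\label{large}
 n\int_{\cG^c}(1+\gamma/n)\,dP=o(n^{1-p}).
\end{equation}
Let $G_m:=\{X_1,\ldots,X_m\in\cG\}$ and $G:=G_n$. Then $\P(G^c)=o(n^{1-p})$.

\begin{lem}\label{Lnc}
For fixed $\epsilon>0$ and all $m\le n$,
\[
 \P\Big(G_m,\ \Big\|\sum_{i\le m}f_2(X_i,\cdot)\Big\|_1>\epsilon n\Big)\lesssim\frac1n .
\]
\end{lem}

\begin{proof}
Choose a finite sum $f'(x,y)=\sum_lu_l(x)v_l(y)$, with bounded $u_l,v_l$ and centred $u_l$, such that $\|f_2-f'\|_1\le\epsilon/8$. This is possible because, by \eqref{A2}, centring the $u_l$ at most doubles the approximation error. By Chebyshev's inequality, $\|\sum_{i\le m}f'(X_i,\cdot)\|_1\le\epsilon n/2$ outside an event of probability $O(1/n)$.

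The variables $r_i:=\|(f_2-f')(X_i,\cdot)\|_1\1(X_i\in\cG)$ have mean at most $\epsilon/8$ and a bounded $p$th moment, and $0\le r_i\le\delta_nn+C$. So their sum has variance $s^2\lesssim n^{3-p}\le n^{5/3}$. Bennett's inequality \cite{B} gives
\[
 \P\Big(\sum_{i\le m}(r_i-\E r_i)\ge t\Big)\le\Big(\frac{\e s^2}{tB}\Big)^{t/B}
\]
for every upper bound $B$ of the $r_i$. With $t=\epsilon n/4$ and $B=t/3$ this is $O(1/n)$.
\end{proof}

\begin{lem}\label{Lcf}
For fixed $A\ge1$ there is an $\epsilon_A>0$ such that, for $\|\ell-f_0\|_1\le\epsilon_A$, $n/3\le m\le n$ and $|t|\le A$,
\[
 \big|\E\big(\e^{\ii tW_m(\ell)};G_m\big)\big|\lesssim(1+|t|\sqrt n)^{-5/4}.
\]
\end{lem}

\begin{proof}
We first show that, for small $\epsilon_A$, the function $\chi(t):=\int_\cG\e^{\ii t\ell'}dP$ satisfies
\begin{equation}\label{chi}
 |\chi(t)|\le\e^{-ct^2}\qquad(|t|\le A,\ \|\ell'-f_0\|_1\le3\epsilon_A).
\end{equation}
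Choose $L$ with $\P(2/L<|f_0(X_1)-f_0(X_2)|<L/2)>0$. For small $\epsilon_A$, the event $G_2\cap\{1/L<|\ell'(X_1)-\ell'(X_2)|<L\}$ has probability at least $c$. Since
\[
 |\chi(t)|^2\le1-\E\big(1-\cos t(\ell'(X_1)-\ell'(X_2));G_2\big),
\]
this gives \eqref{chi} for $|t|\le1/L$. For $1/L\le|t|\le A$ we use \eqref{A0} and
$|\chi(t)|\le|\E\e^{\ii tf_0(X_1)}|+3A\epsilon_A+P(\cG^c)$.

We may assume that $u:=|t|\sqrt n\ge3$. Put $d:=\lceil nu^{-3/2}\rceil$, so that $d\le m$ and $d\le2nu^{-3/2}$. By \eqref{vbe}, deleting $wU_d$ from $W_m(\ell)$ changes the expectation by at most
\[
 |t|w\,\E|U_d|\lesssim|t|d^{3/2}/n\lesssim u^{-5/4}.
\]
Given $X_{d+1},\ldots,X_m$, what remains is a constant plus $\sum_{i\le d}\ell'(X_i)$, where $\ell'=\ell+w\sum_{d<j\le m}f_2(X_j,\cdot)$. By Lemma~\ref{Lnc} and \eqref{chi}, the remaining expectation has modulus at most $\e^{-cdt^2}+O(1/n)\le\e^{-c\sqrt u}+O(1/n)\lesssim u^{-5/4}$.
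\end{proof}

By \eqref{esseen}, Lemma~\ref{Lcf} yields, for all $x\in\R$ and $s\ge0$,
\begin{equation}\label{conc}
 \P\big(G_m,\ |W_m(\ell)-x|\le s\big)\lesssim\frac{1+s}{\sqrt n}
 \qquad(\|\ell-f_0\|_1\le\epsilon_1,\ n/3\le m\le n).
\end{equation}

To cover all three theorems, let $f_1$ be integrable and centred, possibly zero, and put $\tV_m:=V_m+m^{-1/2}\sum_{i\le m}f_1(X_i)$. Thus $\tV_n=W_n(f_0+f_1/\sqrt n)$.

\begin{lem}\label{Lllt}
$\tV_n/\sqrt n$ is asymptotically standard normal, and uniformly in $x<y$
\begin{equation}\label{llt}
 \P(G,\ x<\tV_n\le y)=\Phi\Big(\frac y{\sqrt n}\Big)-\Phi\Big(\frac x{\sqrt n}\Big)
 +o(1)\,\frac{1+y-x}{\sqrt n}.
\end{equation}
\end{lem}

\begin{proof}
Approximating $f_2$ in $L^p$ by bounded kernels satisfying \eqref{A2} and using \eqref{vbe}, we get $\E|U_n|=o(n^{3/2})$. The law of large numbers for $f_1$ and the central limit theorem for $f_0$ now give the first claim. Since $\P(G)\to1$, also $\E(\e^{\ii u\tV_n/\sqrt n};G)\to\e^{-u^2/2}$.

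Let $g$ be continuous and integrable, with a compactly supported Fourier transform $\hat g$. By Lemma~\ref{Lcf} and dominated convergence, uniformly in $x$,
\begin{align*}
 \sqrt n\,\E\big(g(\tV_n-x);G\big)
 &=\frac1{2\pi}\int\hat g\Big(\frac u{\sqrt n}\Big)\e^{-\ii ux/\sqrt n}\,
   \E\big(\e^{\ii u\tV_n/\sqrt n};G\big)\,du\\
 &=\phi(x/\sqrt n)\int g+o(1).
\end{align*}
The indicator of $]0,s]$ lies between two such functions whose integrals are arbitrarily close to $s$, see \cite{V}. So the relation holds for this indicator as well, for each fixed $s>0$. Approximate $]x,y]$ from inside and outside by unions of intervals of length $s$, and let $s\to0$ slowly, to obtain \eqref{llt}.
\end{proof}

\begin{lem}\label{Lreg}
For $\emptyset\ne J\subseteq\{0,\ldots,k\}$ let $M:=\max_{j\in J}(S_{n+j}-S_n)$. Then, for $k/n\to0$ and uniformly in $J$ and $b\in\R$,
\begin{equation}\label{reg}
 \P\Big(G,\ \max_{j\in J}\tV_{n+j}>b\Big)-\P(G,\ \tV_n>b)
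 =\frac{\phi(b/\sqrt n)}{\sqrt n}\,\E M+o\Big(\sqrt{\frac kn}\,\Big).
\end{equation}
\end{lem}

\begin{proof}
The variable $M$ is independent of $X_1,\ldots,X_n$, and $\E M^2\le4k$. So \eqref{llt} and Taylor's formula give \eqref{reg} with $\tV_n+M$ in place of the maximum. We must bound the error of this replacement.

The difference $\tV_{n+j}-\tV_n-(S_{n+j}-S_n)$ equals
\[
 \Big(\frac1{\sqrt{n+j}}-\frac1{\sqrt n}\Big)\sum_{i\le n}f_1(X_i)
 +\frac1{\sqrt{n+j}}\sum_{n<i\le n+j}f_1(X_i)
 +\frac{U_{n+j}-U_n}{n+j-1}-\frac{jwU_n}{n+j-1}.
\]
Split $\{1,\ldots,n\}$ into nearly equal halves $I_1,I_2$. Each summand in the first three terms involves at most one index $i\le n$. Hence the modulus of the difference is bounded, for all $j\le k$, by $D_1+D_2+D_3$, where $D_3:=kw^2|U_n|$ and where $D_\nu$, for $\nu=1,2$, depends only on the $X_i$ with $i\in I_\nu$ or $i>n$. By \eqref{vbe},
\[
 \E D_1+\E D_2\lesssim\frac k{\sqrt n}+\frac{(nk)^{3/4}}n=o(\sqrt k),\qquad
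 \|D_3\|_p\lesssim\frac k{\sqrt n}.
\]

Fix $\epsilon>0$. The replacement matters only if $|\tV_n+M-b|\le D_1+D_2+D_3$, and then one of the following occurs.
\begin{enumerate}
\item[(i)] $D_3>\epsilon\sqrt k$. This has probability $O((k/n)^{p/2})=o(\sqrt{k/n})$.
\item[(ii)] $|\tV_n+M-b|\le3\epsilon\sqrt k$. Within $G$ this has probability at most $(3\epsilon+o(1))\sqrt{k/n}$, by \eqref{llt}.
\item[(iii)] $D_\nu>\epsilon\sqrt k$ and $|\tV_n+M-b|\le3D_\nu$ for some $\nu\in\{1,2\}$.
\end{enumerate}
For (iii), condition on the $X_i$ with $i\in I_\nu$ or $i>n$. By \eqref{cond}, Lemma~\ref{Lnc} and \eqref{conc}, its probability within $G$ is
\[
 \lesssim\frac1n+\frac{\E(1+D_\nu;\,D_\nu>\epsilon)}{\sqrt n}
 \le\frac1n+\Big(1+\frac1\epsilon\Big)\frac{\E D_\nu}{\sqrt n}
 =o\Big(\sqrt{\frac kn}\,\Big).
\]
As $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Concentration bounds for a disturbed linear part}

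A large observation can change the linear part into an almost arbitrary centred function $\ell$. We need one bound that improves with the size of $\ell$ and one that does not depend on $\ell$. In this subsection $n/3\le m\le n$ and $W:=W_m(\ell)$.

Put $X:=X_{m+1}$ and $D:=w\sum_{i\le m}f_2(X_i,X)$, so that $\E|D|\lesssim\omega_n$. The statistic $W+\ell(X)+D=W_{m+1}(\ell)$ is symmetric in its $m+1$ observations. So for centred $v$ and measurable $\psi:\R\to[0,1]$ we get from \eqref{vbe}
\begin{equation}\label{cov}
 \E\,v(X)\big(\psi(W+\ell(X)+D)-\psi(W)\big)
 =\E\,\frac{\psi(W_{m+1}(\ell))}{m+1}\sum_{i\le m+1}v(X_i)
 \lesssim\|v\|_p\,\omega_n .
\end{equation}

\begin{lem}\label{Llin}
For every centred $\ell\in L^p(P)$ we have $\|\ell\|_1\,Q(W,1)\lesssim(1+\|\ell\|_p)\,\omega_n$.
\end{lem}

\begin{proof}
Changing the signs of $\ell$ and $f_2$ if necessary, assume that $P(\ell>0)\le1/2$. Put $v:=\ell+\1(\ell>0)-P(\ell>0)$. Given $x\in\R$, let $\psi$ rise linearly from $0$ to $1$ on $[x-1,x+2]$ and be constant on either side. Writing $\ell,v$ for $\ell(X),v(X)$, we claim that
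\[
 v\,\big(\psi(W+\ell+D)-\psi(W)\big)\ge\frac{\ell_+}{12}\,\1(x\le W\le x+1)-4|D| .
\]
If $|\ell|\ge2|D|$, the left side is nonnegative. If moreover $\ell>0$ and $x\le W\le x+1$, it is at least $(\ell+\frac12)\min\{\ell/2,1\}/3\ge\ell/12$. If $|\ell|<2|D|$, its modulus is at most $(1+2|D|)\min\{1,|D|\}\le3|D|$, while $\ell_+/12\le|D|$. This proves the claim. Now take expectations, and use \eqref{cov}, the independence of $X$ and $W$, and $\E\ell_+=\|\ell\|_1/2$.
\end{proof}

The \emph{rank} of $f_2$ is the least dimension of a linear space $H$ of centred functions in $L^p(P)$ with $f_2(y,\cdot)\in H$ for almost all $y$. If the rank is finite, $H$ denotes such a space of least dimension. Otherwise $H$ denotes the space of all centred functions in $L^p(P)$.

\begin{lem}\label{Lquad}
Fix an integer $r\ge1$ not exceeding the rank of $f_2$. Then, for all measurable $\ell$,
\[
 |\E\e^{\ii tW}|\lesssim(1+|t|)^{-r/2}\qquad(|t|\le n^{1/3}).
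\]
\end{lem}

\begin{proof}
For $\mathbf x=(x_1,x_1',\ldots,x_r,x_r')$ let $v_{\mathbf x}$ be the $\R^r$-valued function with components $f_2(x_l,\cdot)-f_2(x_l',\cdot)$. These are linearly independent with positive $P^{\otimes2r}$-probability. Otherwise $f_2(x,\cdot)-f_2(x',\cdot)$ would lie almost surely in some fixed space of dimension less than $r$, and integration over $x'$ would show the same for $f_2(x,\cdot)$. If the components are centred and linearly independent, then $v_{\mathbf x}(X_1)$ is not concentrated on an affine hyperplane. So there are a constant $c>0$ and a set $\mathcal S$ with $c_0:=P^{\otimes2r}(\mathcal S)>0$ such that
\begin{equation}\label{nondeg}
 |\E\e^{\ii\langle s,v_{\mathbf x}(X_1)\rangle}|^2\le\e^{-c|s|^2}
 \qquad(\mathbf x\in\mathcal S,\ s\in\R^r,\ |s|\le c).
\end{equation}

Let $1\le|t|\le n^{1/3}$ and $d:=\lfloor m/4\rfloor$. With independent copies $X_j'$ of the $X_j$, put
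\[
 g(x):=tw\sum_{2d<j\le m}\big(f_2(x,X_j)-f_2(x,X_j')\big),\qquad \chi:=\int\e^{\ii g}dP .
\]
Apply the Cauchy--Schwarz inequality, expand the square by means of the $X_j'$, and integrate first over $X_1,\ldots,X_{2d}$. This gives
\[
 |\E\e^{\ii tW}|^2\le\E\big|\E(\e^{\ii tW}\,|\,X_1,\ldots,X_{2d})\big|^2\le\E|\chi|^{2d}.
\]
Let $\E_{\mathbf x}$ denote integration with respect to $P^{\otimes2r}(\,\cdot\,|\,\mathcal S)$. Then
\[
 1-|\chi|^2\ge\frac{c_0}r\,\E_{\mathbf x}\sum_{l=1}^r\big(1-\cos(g(x_l)-g(x_l'))\big).
\]
Let $K=(K_1,\ldots,K_r)$ have independent components, each the difference of two independent Poisson variables with mean $c_0d/(2r)$. Thus $\E\e^{\ii sK_l}=\exp(-c_0d(1-\cos s)/r)$. By Jensen's inequality,
\[
 |\chi|^{2d}\le\e^{-d(1-|\chi|^2)}
 \le\E_{\mathbf x}\E_K\exp\Big(\ii\sum_{l=1}^rK_l\big(g(x_l)-g(x_l')\big)\Big).
\]
Now integrate over the $X_j$ and $X_j'$ and use \eqref{nondeg}:
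\[
 \E|\chi|^{2d}\le\E_{\mathbf x}\E_K\Big|\int\e^{\ii tw\langle K,v_{\mathbf x}\rangle}dP\Big|^{2(m-2d)}
 \le\E\e^{-ct^2|K|^2/n}+\P(|K|>cn^{2/3}).
\]
Since $\sup_j\P(K_l=j)\lesssim n^{-1/2}$, the first term is $\lesssim(n^{-1/2}+1/|t|)^r\lesssim|t|^{-r}$. Since $\E|K|^{2r}\lesssim n^r$, the second is $\lesssim n^{-r/3}\le|t|^{-r}$.
\end{proof}

\begin{lem}\label{LQ}
Assume that $f_2\notin L^2$. Let $\ell\in f_0+H$ and $s\ge\omega_n$.
\begin{enumerate}
\item[(a)] $Q(W,s)\lesssim q(s):=s\log(2+1/s)$. If the rank is not two, then $Q(W,s)\lesssim s$.
\item[(b)] If the rank is infinite and $\eta>0$ is fixed, then $Q(W,s)\lesssim s\,\big(n^\eta Q(W,1)+1/n\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For rank at least two, use \eqref{esseen} and Lemma~\ref{Lquad} with $r=2$ or $r=3$. The rank is not zero. If it is one, then $f_0\notin H$, for otherwise symmetry would make $f_2(x,y)$ a multiple of $f_0(x)f_0(y)$, which is in $L^2$. Equivalence of norms on the span of $f_0$ and $H$ then gives $1+\|\ell\|_p\lesssim\|\ell\|_1$. By Lemma~\ref{Llin}, $Q(W,s)\lesssim(1+s)\omega_n\lesssim s$.

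(b) Fix an integrable continuous $g\ge\1_{[0,1]}$ with $\hat g$ supported in $[-1,1]$, and a Schwartz function $h$ with $\hat h=1$ on $[-1,1]$. Put $T:=n^\eta$, $g_s:=g(\cdot/s)$ and $h_T:=Th(T\cdot)$. For every $x$,
\[
 |\E(g_s*h_T)(W-x)|\lesssim s\sup_y\E|h_T(W-y)|\lesssim sT\,Q(W,1/T)\le sT\,Q(W,1).
\]
By Fourier inversion and Lemma~\ref{Lquad} with a sufficiently large $r$,
\[
 |\E(g_s-g_s*h_T)(W-x)|\lesssim s\int_{T\le|t|\le1/s}|\E\e^{\ii tW}|\,dt
 \lesssim sT^{1-r/2}\le s/n .
\]
Adding the two bounds proves (b).
\end{proof}

\subsection{The main lemma}

Let
\[
 C_b:=\Big\{\min_{0\le j\le k}V_{n+j}\le b<\max_{0\le j\le k}V_{n+j}\Big\}
\]
be the event that the optional observations carry the statistic across $b$.

\begin{lem}\label{Main}
Assume that $4/3\le p\le p_*$ and $f_2\notin L^2$, and fix $\eta>0$. Put $\xi:=k\omega_n$. Then, for $|b|\le(|z|+1)\sqrt n$ and almost all $y$,
\[
 \P(C_b\,|\,X_1=y)\lesssim\Big(1+\frac{\gamma(y)}n\Big)\min\big\{1,\ \sqrt\xi,\ n^\eta\xi\big\}.
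\]
\end{lem}

\begin{proof}
We may assume that $\xi\le1$. All probabilities in this proof are conditional on $X_1=y$. Put
\[
 \lambda:=1+\gamma(y)/n,\qquad \ell:=f_0+wf_2(y,\cdot),\qquad a:=\|\ell\|_1 .
\]
Then $\ell\in f_0+H$ and $a\le\|\ell\|_p\le2\lambda$, and $V_n-f_0(y)$ is a copy of $W_{n-1}(\ell)$. Since $p^2<2$, we also have $|f_0(y)|\le(\lambda n)^{p/2}\le\lambda n^{1/p}$.

\emph{Step 1: Random perturbations.}
Split $\{2,\ldots,n\}$ into nearly equal halves $I_1,I_2$. Suppose that $\Gamma$ depends only on the $X_i$ with $i>n$, and that $D_\nu\ge0$ depends only on the $X_i$ with $i\in I_\nu$ or $i>n$. Then
\begin{equation}\label{split}
 \P(|V_n-\Gamma|\le D_1+D_2)\le\sum_{\nu=1}^2\P(|V_n-\Gamma|\le2D_\nu)
 \lesssim q(\omega_n+\E D_1+\E D_2).
\end{equation}
For the second inequality, condition on the $X_i$ with $i\in I_\nu$ or $i>n$, apply \eqref{cond} and Lemma~\ref{LQ}(a), and use that $q$ is increasing and concave.

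\emph{Step 2: Reduction to a random walk.}
With $L_j:=\sum_{n<i\le n+j}\ell(X_i)$ we have, for $0\le j\le k$,
\begin{gather*}
 (1+wj)(V_{n+j}-b)=V_n-b+L_j+\Delta_j,\\
 \Delta_j:=w\sum_{n<i'\le n+j}\ \sum_{2\le i<i'}f_2(X_i,X_{i'})+wj(S_{n+j}-b).
\end{gather*}
Sorting the summands according to the halves gives $\max_j|\Delta_j|\le D_1+D_2$, with $D_\nu$ as in Step~1 and
\[
 \E D_\nu\lesssim\frac{(nk)^{1/p}}n+\frac kn\big(|f_0(y)|+\sqrt n\big)\lesssim\lambda\xi .
\]
Let $C':=\{V_n+\min_jL_j\le b<V_n+\max_jL_j\}$. On $C_b\setminus C'$, one of the numbers $V_n+\min_jL_j$ and $V_n+\max_jL_j$ is within $D_1+D_2$ of $b$. So \eqref{split} yields
\[
 \P(C_b\setminus C')\lesssim\lambda\,q(\xi)\lesssim\lambda\min\{\sqrt\xi,\ \xi\log n\}.
\]
It remains to bound $\P(C')$, which vanishes if $a=0$. So let $a>0$. The range $\Lambda:=\max_jL_j-\min_jL_j$ satisfies $\E\Lambda\le ka$. Independence and Lemma~\ref{Llin} give
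\begin{equation}\label{Cprime}
 \P(C')\le\E\,Q(V_n,\Lambda),\qquad a\,Q(V_n,1)\lesssim\lambda\omega_n .
\end{equation}

\emph{Step 3: The bound $\lambda n^\eta\xi$.}
If the rank is infinite, then by \eqref{Cprime} and Lemma~\ref{LQ}(b)
\[
 \P(C')\lesssim(ka+\omega_n)\big(n^\eta Q(V_n,1)+1/n\big)\lesssim\lambda n^\eta\xi .
\]

If the rank is finite, then $\ell$ lies in a fixed finite-dimensional space, so $\|\ell\|_p\lesssim a$. As $\int\ell_\pm\,dP=a/2$, H\"older's inequality gives $P(\ell>0)\ge c$ and $P(\ell<0)\ge c$. Hence
\[
 v:=\frac{\1(\ell>0)}{P(\ell>0)}-\frac{\1(\ell<0)}{P(\ell<0)}
\]
is centred and bounded by a constant. Let $x\in\R$, $\psi:=\1_{]x,\infty[}$ and $D:=w\sum_{i=2}^nf_2(X_i,X_{n+1})$. Using \eqref{cov}, and then \eqref{split} with $D$ split according to the halves, we get
\begin{align*}
 \P\big(\psi(V_n+L_1)\ne\psi(V_n)\big)
 &\le\E\,v(X_{n+1})\big(\psi(V_n+L_1)-\psi(V_n)\big)\\
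 &\lesssim\omega_n+\P(|V_n+L_1-x|\le|D|)\ \lesssim\ \omega_n\log n .
\end{align*}
On $C'$, some step from $V_n+L_{j-1}$ to $V_n+L_j$ crosses $b$. Conditioning on $L_{j-1}$ and summing over $j$ gives $\P(C')\lesssim\xi\log n$.

\emph{Step 4: The bound $\lambda\sqrt\xi$.}
If $k\le n^{1/8}$, then $\xi\le n^{-1/8}$, and Step~3 with $\eta=1/16$ suffices. Let $k>n^{1/8}$. We claim that
\begin{equation}\label{smalla}
 \P(C')\lesssim ka+\xi .
\end{equation}
If the rank is not two, this follows from \eqref{Cprime} and Lemma~\ref{LQ}(a). If it is two, then $\E\Lambda\lesssim k^{1/p}\|\ell\|_p\lesssim k^{1/p}a$. The same argument then gives $\P(C')\lesssim(k^{1/p}a+\omega_n)\log n$, which implies \eqref{smalla} because $k>n^{1/8}$.

On the other hand, \eqref{Cprime} shows that
\[
 \P(C')\le(1+ka)\,Q(V_n,1)\lesssim\lambda\omega_n/a+\lambda\xi .
\]
Since $\min\{ka,\lambda\omega_n/a\}\le\sqrt{\lambda\xi}$, the two bounds together give $\P(C')\lesssim\lambda\sqrt\xi$.
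\end{proof}

\subsection{Proofs of the positive statements}\label{Pos}

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
Take $p=3/2$ and $f_1=0$. Then $\P(G^c)=o(1/\sqrt n)$, so the claim follows from \eqref{llt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(a) and (b)]
Let $f_1=0$. We first show that, in the stated ranges of $k$ and uniformly in $|b|\le(|z|+1)\sqrt n$,
\begin{equation}\label{neglig}
 \P(C_b\setminus G)=o(\sqrt{k/n}).
\end{equation}
If $f_2\in L^2$, we may work with $p=3/2$, and then $\P(G^c)=o(1/\sqrt n)$. So let $f_2\notin L^2$, and in case (a) take $p=p_*$. The event $C_b$ is symmetric in $X_1,\ldots,X_n$. Hence Lemma~\ref{Main} and \eqref{large} give
\[
 \P(C_b\setminus G)\le n\int_{\cG^c}\P(C_b\,|\,X_1=y)\,P(dy)
 =o(n^{1-p})\min\{1,\sqrt\xi,n^\eta\xi\}.
\]
Divided by $\sqrt{k/n}$, the three numbers $n^{1-p}$, $n^{1-p}\sqrt\xi$ and $n^{1-p+\eta}\xi$ become
\[
 \sqrt{n^{\kappa_+}/k},\qquad n^{1-p+1/(2p)},\qquad \sqrt{k/n^{\kappa_--2\eta}}.
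\]
The second equals $1$ for $p=p_*$. In case (b), with $\eta:=(\kappa_--\kappa)/2$, the first or the third is at most $1$. This proves \eqref{neglig}.

Outside $C_b$, the events $\{\max_{j\in J}V_{n+j}>b\}$ and $\{V_n>b\}$ coincide. So \eqref{neglig} allows us to omit $G$ in \eqref{reg}.

Let $b^-$ and $b^+$ be the smallest and the largest of $b_n,\ldots,b_{n+k}$. By \eqref{level} and asymptotic normality, $b^\pm/\sqrt n\to z$. Apply \eqref{reg} with $b=b^\pm$ and $J=\{j\}$, where $b_{n+j}=b^\pm$. Then $\E M=0$, and \eqref{level} gives
\begin{equation}\label{bpm}
 \P(V_n>b^\pm)=\alpha+o(\sqrt{k/n}).
\end{equation}
A second application, with $J=\{0,\ldots,k\}$, yields
\[
 \P\Big(\max_{0\le j\le k}V_{n+j}>b^\pm\Big)
 =\alpha+\frac{\phi(z)}{\sqrt n}\,\E\max_{0\le j\le k}S_j+o(\sqrt{k/n}).
\]
The number $\alpha_{n,k}$ lies between these two probabilities. As in \cite{M}, Kac's identity $\E\max_{0\le j\le k}S_j=\sum_{j=1}^k\E(S_j)_+/j$ from \cite{K} now gives \eqref{formula}.
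\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
For every $p\in[4/3,3/2]$, Markov's inequality and \eqref{vbe} show that
\begin{equation}\label{denom}
 \sup_{t\ge1}t\,\P\Big(\Big|\frac{U_m}{m-1}-\frac{U_m}m\Big|>t\epsilon\Big)
 =O(m^{2-2p})=o(1/\sqrt m).
\end{equation}
So after a change of $R_m$ that preserves \eqref{R}, we have $\sqrt m\,T_m=\tV_m-b_m+\sqrt m\,R_m$ with $b_m:=-\sqrt m\,c_m$.

Take $p=3/2$. Then $G$ may be omitted in \eqref{llt} and \eqref{reg}. From \eqref{level}, \eqref{llt} and \eqref{R} with $t=1$ we get $\P(\tV_m>b_m)=\alpha+o(1/\sqrt m)$. As in the preceding proof, \eqref{bpm} follows for $\tV_n$. For fixed $\epsilon>0$, condition \eqref{R} with $t=\sqrt k$ gives
\[
 \P\Big(\max_{n\le m\le n+k}\sqrt m\,|R_m|>\epsilon\sqrt k\Big)
 \le\frac{k+1}{\sqrt k}\,o(1/\sqrt n)=o(\sqrt{k/n}).
\]
Up to this error, $\alpha_{n,k}$ lies between the two numbers $\P(\max_{0\le j\le k}\tV_{n+j}>b^\pm\pm\epsilon\sqrt k)$. By \eqref{reg}, \eqref{llt} and \eqref{bpm}, each of them differs from $\alpha+\phi(z)\,\E\max_{0\le j\le k}S_j/\sqrt n$ by at most $(\epsilon+o(1))\sqrt{k/n}$. Let $\epsilon\to0$ and use Kac's identity.
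\end{proof}

\subsection{Proofs of the negative statements}\label{Neg}

An example for one exponent serves for all smaller ones, so let $4/3\le p<3/2$. An observation consists of independent components $Z,Y_0,Y_1,\ldots$, with $Z$ standard normal and the $Y_j$ uniform on $[0,1]$. We take $f_0=Z$ and
\[
 f_2:=\sum_{j\ge1}f^{N_j,\theta_j},
\]
where the $j$th term is the kernel \eqref{block} with marks $\sigma_j,\beta_j,\beta_j'$ and sign $\tau_j$ generated from $Y_j$. The parameters will be chosen successively, with $\pi_{N_j}\le2^{-j}$ and $\|f^{N_j,\theta_j}\|_p\le2^{-j}$. So the series converges in $L^p$ and has almost surely only finitely many nonzero terms. Conditions \eqref{A0} and \eqref{A2} hold.

\emph{Step 1: Continuity.}
Use $f_2$ or any of its partial sums as the kernel, and let $g:=\sum_jN_j\sigma_j$, summed over the same range. Given the $Y$-components of the sample, $V_m$ is an affine function of $Z_i:=Z(X_i)$, $i\le m$, with coefficients
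\[
 1-\frac1{m-1}\sum_{i'\le m,\ i'\ne i}g(X_{i'}).
\]
These vanish simultaneously only if $g(X_i)=1$ for all $i\le m$, which is impossible because $g$ takes even values. Hence $V_m$ has a continuous law. So there is a test \eqref{Utest} of exact level $\alpha$, and it is unique up to null sets. From now on $\psi_m$ denotes this test.

\emph{Step 2: The choice of $\theta$.}
Let $f^\circ\in L^2$ be the sum of the terms already chosen. In Steps 2 to 4 the kernel is $f^\circ+f^{N,\theta}$, we put $n=N+1$, and we let $N\to\infty$ through the even integers. Constants may depend on $f^\circ$.

Outside an event of probability at most $2n\pi_N\to0$, the new term does not contribute to $V_n$. By asymptotic normality for the kernel $f^\circ$, the probability $\P(V_n>\theta)$ is therefore larger than $\alpha$ for $\theta=(z-1)\sqrt n$ and smaller than $\alpha$ for $\theta=(z+1)\sqrt n$. It is continuous in $\theta$ by Step~1. We choose $\theta$ between these values with $\P(V_n>\theta)=\alpha$, so that we may take $b_n=\theta$.

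For $\alpha=1/2$ we take $\theta=0$ at every stage. This is a valid choice: reversing the signs of $Z$ and of all $\tau_j$ then turns $V_m$ into $-V_m$, so that $V_m$ is symmetric.

\emph{Step 3: The cluster.}
Let $1\le k\le n$. For $i\le n$, let $F_i$ be the event that $\sigma(X_i)=1$, that exactly one of $X_1,\ldots,X_n$ has $\beta=1$, and that all the other observations among $X_1,\ldots,X_{n+k}$ have $\sigma=\beta=\beta'=0$. Here the marks are those of the new term. The $F_i$ are disjoint, and
\begin{equation}\label{F}
 \sum_{i\le n}\P(F_i)=n\pi_N(1-2\pi_N-2/N)^{n+k-2}\ge c\,\frac{n^{1-p}}{\log n}.
\end{equation}
By symmetry it suffices to study $F_1$. On $F_1$, for $l\in\{0,k\}$ and $m=n+l$, the new term contributes
\[
 -N(S_m-Z_1)+\theta(N+l)+\tau(X_1)N\omega_Nl
\]
to $U_m$. Let $U_m^\circ$ be the contribution of $f^\circ$, and put $\Pi:=N^{-1}\sum_{2\le i<i'\le n}f^\circ(X_i,X_{i'})$. Then on $F_1$
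\begin{equation}\label{cluster}
\begin{split}
 V_{n+l}&=\theta+(Z_1+\Pi)+\tau(X_1)\,\frac{N\omega_Nl}{N+l}+E_l,\\
 E_l&:=\frac{l\,(S_{n+l}-Z_1)}{N+l}+\frac{U^\circ_{n+l}}{N+l}-\Pi .
\end{split}
\end{equation}
The event $F_1$, the sign $\tau(X_1)$ and the vector $(Z_1,\Pi,E_0,E_k)$ are independent. The variables $f^\circ(X_i,X_{i'})$ are orthogonal, so
\[
 \E\Pi^2\lesssim1,\qquad \E E_l^2\lesssim k^2/n .
\]
Since $Z_1$ and $\Pi$ are independent, $Z_1+\Pi$ has a density that is at least $c$ on $[-1,1]$. Suppose now that $s=s_n\in{]0,1/2]}$ satisfies $k^2/(ns^3)\to0$. Then Chebyshev's inequality gives, for either sign,
\begin{equation}\label{window}
 \P\big(s<\pm(Z_1+\Pi)<2s,\ |E_0|\le s,\ |E_k|\le s\big)\ge cs-\frac{Ck^2}{ns^2}\ge\frac{cs}2 .
\end{equation}

\emph{Step 4: Two lower bounds.}
First let $\kappa_-<\kappa<\kappa_+$ and $k=\lceil n^\kappa\rceil$. Put $d:=N\omega_Nk/(N+k)$ and $s:=\min\{1,d\}/3$. Since $\kappa<1/3$ and $p<3/2$,
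\[
 \frac{k^2}{ns^3}\lesssim\frac{k^2}n+\frac1{n\omega_N^3}\to0 .
\]
If $b_{n+k}\ge\theta$, consider $F_1$ together with $\tau(X_1)=-1$ and the event in \eqref{window} with the plus sign. By \eqref{cluster} we then have $V_n>\theta>V_{n+k}$, so $\psi_n=1$ and $\psi_{n+k}=0$. If $b_{n+k}<\theta$, the opposite signs give $V_n<\theta<V_{n+k}$, so $\psi_n=0$ and $\psi_{n+k}=1$. In both cases \eqref{F} yields
\begin{equation}\label{low1}
 \sqrt{\frac nk}\;\P(\psi_n\ne\psi_{n+k})
 \ge\frac c{\log n}\min\Big\{\sqrt{n^{\kappa_+}/k},\ \sqrt{k/n^{\kappa_-}}\Big\}\to\infty .
\end{equation}

Second, let $\alpha=1/2$, $\theta=0$, $k=1$ and $s=1/(3\log n)$. Then \eqref{F}, \eqref{cluster} and \eqref{window} give
\begin{equation}\label{low2}
 \sqrt n\;\P(|V_n|<1/\log n)\ge c\,\frac{n^{3/2-p}}{(\log n)^2}\to\infty .
\end{equation}

\emph{Step 5: Adding up.}
For fixed $n$ and $k$, the left sides of \eqref{low1} and \eqref{low2} depend continuously on the kernel in $L^p$, among kernels for which the $V_m$ have continuous laws. For \eqref{low2} this follows from convergence in probability. For \eqref{low1}, let primes refer to a perturbed kernel. The events $\{V_m'>b_m'\}$ and $\{V_m'>b_m\}$ are nested, and $\psi_m$ and $\psi_m'$ have the same level. Hence
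\[
 \P(\psi_m'\ne\psi_m)\le2\,\P\big(\1(V_m'>b_m)\ne\1(V_m>b_m)\big),
\]
which tends to zero with the perturbation.

Select one of \eqref{low1} and \eqref{low2}. At stage $j$, choose $N_j>N_{j-1}$ so large that its left side exceeds $j$. Then choose $\eta_j>0$ such that it still exceeds $j$ after any perturbation as above of $L^p$-norm at most $\eta_j$. By \eqref{blocknorm}, we can also require at stage $j$ that $\pi_{N_j}\le2^{-j}$ and
\[
 \|f^{N_j,\theta_j}\|_p\le2^{-j}\min\{1,\eta_1,\ldots,\eta_{j-1}\}.
\]
For the final kernel $f_2$, the selected left side then exceeds $j$ at $n=N_j+1$, for every $j$.

\begin{proof}[Proof of Theorem~\ref{T1}(c)]
Select \eqref{low1}. Since $\psi_n$ and $\psi_{n+k}$ have the same level,
\[
 \alpha\rho_{n,k}\ge\P(\psi_n=0,\ \psi_{n+k}=1)=\tfrac12\,\P(\psi_n\ne\psi_{n+k}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T3}(b) and \ref{T2}(b)]
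Select \eqref{low2}. This gives Theorem~\ref{T3}(b).

Attach a random sign to each observation by means of its unused component $Y_0$, and let $\zeta_m$ be the product of the first $m$ of these signs. The $\zeta_m$ are independent random signs, independent of $(V_m)$. For $m\ge2$ put
\[
 T_m:=\frac1{\sqrt m}\Big(V_m+\frac{\zeta_m}{\log m}\Big).
\]
By \eqref{denom}, this has the form \eqref{T} with $c_m=0$, $f_1=0$ and a remainder satisfying \eqref{R}. The law of $T_m$ is continuous and symmetric, so the test $\1(T_m>0)$ has level exactly $1/2$.

On $\{|V_n|<1/\log n\}$ the sign of $T_n$ is $\zeta_n$, and $\zeta_n$ is independent of $(V_n,T_{n+1})$. So the tests at $n$ and $n+1$ disagree with probability at least $\frac12\P(|V_n|<1/\log n)$. As both have level $1/2$, this probability of disagreement equals $\rho_{n,1}$. Hence $\limsup_n\sqrt n\,\rho_{n,1}=\infty$.
\end{proof}

\end{document}
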